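# Sharp convergence limits of queue-free pricing schemes independent of lane-choice models for high-occupancy-toll lanes

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic toll should fill high-occupancy-toll (HOT) lanes without congesting them. Jin, Wang and Lou proposed a feedback scheme that pursues this ideal state without knowing the lane-choice model, but it is not guaranteed to avoid a queue along the way. We determine how fast any model-independent scheme can converge when queues on the HOT lanes must be avoided. We use their discrete-time point queue model, with constant demands that exceed the total capacity. A scheme must be safe for all lane-choice models of their general form that satisfy known bounds on the price sensitivity and the ideal price. It must also be safe under small unmeasured disturbances on the general purpose lanes. Rates are evaluated in the undisturbed system at any regular model, that is, a smooth model with dispersed values of time that meets the bounds strictly.

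With exact flow readings delayed by $\tau$, the best achievable residual capacity after $n$ steps is of order $n^{-\tau_*/\tau}$, for an explicit critical delay $\tau_*$. The total unused capacity can therefore be finite if and only if $\tau<\tau_*$. With Gaussian measurement errors and a risk $\delta$ of ever forming a queue, the best order is $(\ln n)^{-1/2}$, and we identify its leading constant as $\delta\to0$. The lower bounds cover all nonlinear and randomized schemes, and we construct schemes that match them. By contrast, an operator who knows that the model is of the user equilibrium type obtains exponential convergence in the first case and $n^{-1/2+o(1)}$ in the second.

## 1 Introduction

High-occupancy-toll (HOT) lanes sell the capacity left by high-occupancy vehicles (HOVs) to single-occupancy vehicles (SOVs), which would otherwise queue on the general purpose (GP) lanes. The operator has two objectives: (i) no queue on the HOT lanes, and (ii) no residual capacity on them. The first is the service that drivers pay for and is usually treated as a constraint. The price that meets both depends on the drivers' values of time (VOTs), which the operator does not know.

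In (Yin and Lou, 2009; Wang et al., 2024), lane choices follow a logit model whose parameters are estimated online. In (Gardner et al., 2013), several models were compared, including one with distributed VOTs, but their parameters were given. In (Jin et al., 2024), the logit and user equilibrium (UE) models were placed in one family, in which the price is affine in the queueing time difference. Two integral controllers then set the price without reference to the model. Stability was analyzed for an approximation of the closed-loop system, and the effects of measurement errors, feedback delay and updating frequency were left open. That analysis concerns the eventual state; in the logit simulation, the queue on the HOT lanes grows before it clears. It is natural to ask whether a better scheme could be model-independent, queue-free and fast at the same time.

One-sided search has been studied outside transportation. In (Anbar, 1977), a stochastic approximation procedure overshoots a root only finitely often. In (Sui et al., 2015; Wang et al., 2022), a Lipschitz bound and a confidence interval certify that the next action is safe. In (Chen, 2021), lower bounds for monotone action sequences are obtained from instances that agree up to an unknown point. We use both of these ideas. In those studies, however, the response function is fixed. On an overloaded road, the response of a heterogeneous population to one dollar weakens as the GP queue grows, while that of a homogeneous population does not. This widening gap produces the rates below, which to our knowledge are new.

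In this study we find the optimal convergence rates. The demands are constant, and the operator knows bounds on the price sensitivity and the ideal price. Queues must be avoided for every model within these bounds and under small disturbances on the GP lanes. For every regular model (Section 3), the residual capacity of the undisturbed system after $n$ steps behaves as follows.

| Flow readings | Best model-independent scheme | Achievable if the model is known to be of UE type |
|---|---|---|
| Exact, with delay $\tau$ | $\Theta(n^{-\tau_*/\tau})$ | $O(e^{-\kappa n})$, $\kappa>0$ |
| Gaussian errors, risk $\delta$ | $\Theta((\ln n)^{-1/2})$ | $n^{-1/2+o(1)}$ |

The second row holds in the probabilistic sense of Theorems 4.3 and 5.4. The lower bounds hold at each regular model, even for a scheme tailored to it. They also extend to schemes that tolerate a small queue, although we prove sharpness only for zero tolerance.

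Sections 2 and 3 describe the traffic flow and lane-choice models. Section 4 states the control problem and proves the lower bounds. Section 5 constructs the matching schemes. Section 6 evaluates the constants for an example, and Section 7 concludes.

## 2 Definitions of variables and traffic flow model

### 2.1 Definitions of variables

Time is divided into steps $k=0,1,\dots$ of length $\Delta$. We use the following variables:

- $q_1,q_2$ are the constant demands of HOVs and SOVs, and $C_1,C_2$ are the capacities of the HOT and GP lanes.
- $u_k$ is the price, and $p_k$ is the share of SOVs who pay it.
- $\zeta_k=C_1-q_1-q_2p_k$ is the residual capacity. It lies between $\zeta_-=C_1-q_1-q_2$ and $\zeta_+=C_1-q_1$.
- $\lambda_{1,k},\lambda_{2,k}$ are the queues, and $w_k=\lambda_{2,k}/C_2-\lambda_{1,k}/C_1$ is the queueing time difference.

We assume $q_1<C_1$ and $\omega=(q_1+q_2-C_1-C_2)/C_2>0$. Initially $\lambda_{1,0}=0$ and $w_0>0$. In the proofs, $M$ and $\kappa$ denote positive constants that may change from line to line.

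### 2.2 Point queue models

The queues evolve by
$$\lambda_{1,k+1}=\max\{0,\lambda_{1,k}-\zeta_k\Delta\},\qquad \lambda_{2,k+1}=\max\{0,\lambda_{2,k}+(C_2\omega+\zeta_k+d_k)\Delta\}.\tag{1}$$
Here $d_k$ is an unmeasured disturbance on the GP lanes, such as a fluctuation of their capacity. It is *admissible* if it depends only on the history up to the posting of $u_k$ and $|d_k|\le\bar d$. The bound $\bar d\in(0,C_2\omega)$ may be arbitrarily small. A run with $d\equiv0$ is called *nominal*, and it is the discrete model of (Jin et al., 2024). We include the disturbance because exact values of $w$ would otherwise act as a flow meter with no error and no extra delay.

As long as all residual capacities are nonnegative,
$$w_{k+1}-w_k=\big(\omega+(\zeta_k+d_k)/C_2\big)\Delta,\tag{2}$$
which lies between two known positive constants.

### 2.3 Measurements

The flow reading of step $k$ is $y_k=\zeta_k+\sigma e_k$, where $\sigma\ge0$ is known and the $e_k$ are independent standard normal variables. It arrives $m\ge1$ steps later, so the feedback delay is $\tau=m\Delta$. A *pricing scheme* is any measurable rule that computes $u_k$ from $w_0,\dots,w_k$, from $y_0,\dots,y_{k-m}$, and from a random seed. The discrete controller of (Jin et al., 2024) is a scheme with $m=1$ and $\sigma=0$.

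## 3 Lane-choice models

### 3.1 A general class

Following (Jin et al., 2024), the residual capacity produced by a price $u$ solves
$$u=\Phi(\zeta,w)\equiv A(\zeta)w+B(\zeta).\tag{3}$$
The functions $A\ge0$ and $B$ are continuous and nondecreasing on $(\zeta_-,\zeta_+)$, and $\Phi(\zeta,w_0)\to\infty$ as $\zeta\uparrow\zeta_+$. A price below the range of $\Phi$ gives $\zeta=\zeta_-$. The ideal price is $\Phi(0,w)$. The logit model has constant $A$. The UE model has $B\equiv0$, and its $A$ is a quantile function of the VOTs.

The operator knows positive constants $\beta,\bar a,\bar b$ such that
$$\Phi(z',w)-\Phi(z,w)\ge\beta(z'-z)\quad(z'\ge z,\ w\ge w_0),\tag{4a}$$
$$A(0)\le\bar a,\qquad |B(0)|\le\bar b.\tag{4b}$$
Thus one dollar shifts at most $1/\beta$ units of flow. Let $\mathcal M$ be the class of all such models. None of our arguments uses the response at $w<w_0$.

### 3.2 Regular models

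A model in $\mathcal M$ is *regular* if $A$ and $B$ are $C^2$, $\inf A'>0$, the inequalities (4b) are strict, and $\Phi_\zeta(0,w_0)>\beta$. For a regular model we put
$$\alpha=A'(0),\qquad \tau_*=\frac{\beta}{\alpha\omega},\qquad \theta=\frac{\tau_*}{\tau}.\tag{5}$$

### 3.3 Spliced models

Given a regular $\Phi$ and a level $c>0$, define
$$\Phi^c(z,w)=\begin{cases}\Phi(z,w),&z\ge c,\\ \Phi(c,w)-\beta(c-z),&z<c.\end{cases}\tag{6}$$
This model has the form (3) and satisfies (4a). The drivers who would fill the last $c$ units of capacity share the VOT $A(c)$, as in a logit model. We have $\Phi^c\ge\Phi$, and the two models respond identically to any price that leaves $\zeta\ge c$.

Fix positive constants $c_0,\kappa_0,M_0$ such that:

- $\Phi^c$ satisfies (4b) strictly for $0<c\le c_0$;
- $M_0c_0\le1/2$ and $c_0(1+C_2/C_1)<\min\{\bar d,\,C_2\omega-\bar d\}$;
- for $|z|\le c_0$ and $w\ge w_0$,

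$$\Phi_\zeta(z,w)\ge(1+\kappa_0)\beta+\alpha(1-M_0|z|)(w-w_0).\tag{7}$$

Regularity makes this possible.

## 4 Control problem and its lower bounds

### 4.1 Safe pricing schemes

A scheme is *$(Q,\delta)$-safe* if $\mathbb P(\sup_k\lambda_{1,k}>Q)\le\delta$ for every model in $\mathcal M$ and every admissible disturbance. We write $\epsilon=Q/\Delta$. A step with $\zeta_k<-\epsilon$ always violates the queue limit. The control problem is to make $\zeta_k$ small as fast as possible with a safe scheme.

Fix a regular $\Phi$. In a nominal run with $\epsilon\le c_0$, every step with $\zeta_k\ge-\epsilon$ satisfies
$$w_{k+1}-w_k\ge(\omega-\epsilon/C_1-\epsilon/C_2)\Delta>0.\tag{8}$$

Let $\zeta_k^c$ be the response of $\Phi^c$ to $(u_k,w_k)$. In the *coupled run*, the queues and $w_k$ are generated from the prices by $\Phi$ with $d\equiv0$, but the scheme receives the readings $\zeta^c_k+\sigma e_k$. Denote its law by $\mathbb P_c$. In either run, let
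$$S_c=\min\{k:\ u_k<\Phi(c,w_k)-\beta(c+\epsilon)\},$$
which is the first step with $\zeta^c_k<-\epsilon$.

**Lemma 4.1.** *If $c>0$, $c+\epsilon\le c_0$, and the scheme is $(Q,\delta)$-safe, then $\mathbb P_c(S_c<\infty)\le\delta$.*

*Proof.* Run the scheme on the model $\Phi^c$, and call the HOT queue $\lambda_1^c$. We choose the disturbance so that this run has the same $w$, prices and readings as the coupled run until $\lambda_1^c$ exceeds $Q$. After that we set it to zero.

Suppose the runs agree through the posting of $u_k$, and $\lambda^c_{1,k+1}\le Q$. Then $\zeta^c_k\ge-\epsilon$, so $0\le\zeta_k-\zeta_k^c\le c+\epsilon$. By monotonicity of (1), $\lambda_1^c-\lambda_1\in[0,Q]$ at steps $k$ and $k+1$. The choice
$$d_k=\zeta_k-\zeta^c_k+\frac{C_2}{C_1\Delta}\big[(\lambda^c_{1,k+1}-\lambda_{1,k+1})-(\lambda^c_{1,k}-\lambda_{1,k})\big]$$
makes $w_{k+1}$ agree. It is admissible because $|d_k|\le c_0(1+C_2/C_1)<\bar d$. If $S_c=k$, the run on $\Phi^c$ exceeds the limit by step $k+1$, and this has probability at most $\delta$. ■

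### 4.2 Exact readings

After observing a residual capacity $z$, a safe scheme can cut the price by about $\beta z$. On a regular model, this cut lowers $\zeta$ by only about $\beta z/(\alpha w)$. The next theorem shows that no other use of the readings does better.

**Theorem 4.2.** *Let $\sigma=0$ and let $\Phi$ be regular. There is $c_1>0$, independent of the scheme and of $Q$, such that the nominal run of every $(Q,0)$-safe scheme almost surely satisfies*
$$\zeta_k\ge c_1(k+1)^{-\theta}-Q/\Delta$$
*whenever the right side is positive.*

*Proof.* Define
$$v_0=c_0,\qquad v_{j+1}=v_j(1-1/\Gamma_j),\qquad \Gamma_j=1+\kappa_0+(1-M_0v_j)j/\theta,$$
and put $z_j=v_j-\epsilon$. We claim that if $z_j>0$, then $\zeta_k\ge z_j$ for all $k<jm$.

This is vacuous for $j=0$. Suppose it holds for $j$, and $z_{j+1}>0$. With $c=z_j$, the nominal and coupled runs have the same first $jm$ readings. They therefore have the same first $(j+1)m$ prices, and Lemma 4.1 gives
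$$u_k\ge\Phi(z_j,w_k)-\beta v_j,\qquad k<(j+1)m.\tag{9}$$
For $jm\le k<(j+1)m$, (2) and (8) give $w_k\ge w_0+\omega\tau j$. By (7), $\Phi_\zeta(\cdot,w_k)\ge\beta\Gamma_j$ on $[z_{j+1},z_j]$. This interval has length $v_j/\Gamma_j$, so (9) yields $u_k\ge\Phi(z_{j+1},w_k)$. The claim follows.

Since $\Gamma_j\le1+\kappa_0+j/\theta$, we have $v_j=O(j^{-\theta})$. It follows that $1/\Gamma_j=\theta/j+O(j^{-2}+j^{-1-\theta})$. The error is summable, so $v_j\ge c_1j^{-\theta}$ for $j\ge1$. Finally take $j=\lfloor k/m\rfloor+1\le k+1$. ■

While the residual capacities are positive, the unused capacity is $\Delta\sum_k\zeta_k$ vehicles. Summing the bound gives two consequences.

- For $Q=0$, the unused capacity in $n$ steps is $\Omega(n^{1-\theta})$ if $\tau>\tau_*$, and $\Omega(\ln n)$ if $\tau=\tau_*$.
- As $Q\downarrow0$, the total unused capacity is $\Omega(Q^{1-1/\theta})$ if $\tau>\tau_*$, and $\Omega(\ln(1/Q))$ if $\tau=\tau_*$. Here we sum over the steps with $c_1(k+1)^{-\theta}\ge2\epsilon$.

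### 4.3 Noisy readings

With noise, the scheme must gather evidence against each spliced model before it passes that model's ideal price. One reading gives evidence against only a narrow range of levels $c$. We use a change of measure, as in (Lai and Robbins, 1985), and average over $c$. The weight is chosen so that the bound on the average evidence does not depend on the price.

**Theorem 4.3.** *Let $\sigma>0$, $\delta\in(0,1)$ and $x>0$, and let $\Phi$ be regular. For each $n$, take any $Q_n\le\Delta x/\sqrt{\ln n}$ and any $(Q_n,\delta)$-safe scheme. Then their nominal runs satisfy*
$$\limsup_{n\to\infty}\ \mathbb P\Big(\zeta_n+\frac{Q_n}{\Delta}\le\frac{x}{\sqrt{\ln n}}\Big)\le\delta\exp\Big(\frac{\tau_*x^2}{3\sigma^2\Delta}\Big).$$

*Proof.* Fix $\gamma\in(0,1)$. Put $\xi=x/\sqrt{\ln n}$, $\epsilon=Q_n/\Delta\le\xi$, and $\mathcal E=\{\zeta_n+\epsilon\le\xi\}$. By (7) and (8), there is a fixed $v_1\in(0,c_0]$ such that, for large $n$,
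$$\Phi_\zeta(z,w_k)\ge\beta(1+R_k),\qquad R_k=\kappa_0+(1-\gamma)k\Delta/\tau_*,\tag{10}$$
whenever $|z|\le v_1$ and $\zeta_i\ge-\epsilon$ for all $i<k$.

Let $\mu$ be the probability measure with density $v^{-3}/N$ on $[(1+\gamma)\xi,v_1]$. Then $1/N\sim2(1+\gamma)^2\xi^2$. To each $v$ in this interval we associate $c=v-\epsilon>0$.

*On $\mathcal E$, we have $S_c\le n$ for all these $c$.* If $\zeta_k<-\epsilon$ for some $k\le n$, then (4a) gives $S_c\le k$ at the first such $k$. Otherwise (10) gives, for large $n$,
$$\Phi(c,w_n)-u_n\ge\beta R_n(v-\xi)\ge\beta R_n\frac{\gamma v}{1+\gamma}>\beta v.$$

*Change of measure.* Let $D_k(v)=(\zeta_k-\zeta^c_k)\mathbf 1\{k<S_c\}$, which is determined before $e_k$ is drawn. The nominal and coupled runs differ only in the means of their readings. Hence Lemma 4.1 gives
$$\delta\ge\mathbb E\big[\mathbf 1\{S_c\le n\}\Lambda_v\big],\qquad \Lambda_v=\exp\Big(-\sum_{k<n}\Big[\frac{D_k(v)^2}{2\sigma^2}+\frac{D_k(v)e_k}{\sigma}\Big]\Big).\tag{11}$$

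*Evidence in one step.* Put $s=\zeta_k+\epsilon$. If $D_k(v)\ne0$, then $0\le s<v$ and $D_k(v)=\phi(v)\le s$, where
$$\phi(v)=\frac{\Phi(v-\epsilon,w_k)-\Phi(\zeta_k,w_k)}{\beta}-(v-s).$$
We have $\phi(s)=0$, and $\phi'\ge R_k$ by (10). Substituting $\phi$ for $v$ gives, for $p=1,2$,
$$\int D_k^p\,d\mu\le\frac{s^{p+1}}{(p+1)\,N R_k\max\{s,\xi\}^{3}}.$$
Thus $\int D_k^2\,d\mu\le1/(3NR_k)$ and $\int D_k\,d\mu\le1/(2N\xi R_k)$.

*Total evidence.* The first bound shows that, on every path,
$$\sum_{k<n}\int\frac{D_k^2}{2\sigma^2}\,d\mu\le I_n\equiv\frac1{6\sigma^2N}\sum_{k<n}\frac1{R_k},\qquad I_n\to\frac{(1+\gamma)^2}{1-\gamma}\cdot\frac{\tau_*x^2}{3\sigma^2\Delta}.$$
The second shows that the martingale sum $X=\sigma^{-1}\sum_{k<n}e_k\int D_k\,d\mu$ has variance $O(\xi^2\sum_kR_k^{-2})=o(1)$.

By Jensen's inequality, $\int\Lambda_v\,d\mu\ge e^{-I_n-X}$. Integrating (11) therefore gives
$$\delta\ge e^{-I_n-\gamma}\big(\mathbb P(\mathcal E)-\mathbb P(X>\gamma)\big).$$
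Let $n\to\infty$ and then $\gamma\to0$. ■

In particular, for every $(0,\delta)$-safe scheme and every $\gamma\in(0,1)$, with probability at least $1-\delta^\gamma-o(1)$,
$$\zeta_n\ge\sqrt{(1-\gamma)\frac{3\sigma^2\Delta\ln(1/\delta)}{\tau_*\ln n}}.\tag{12}$$

Both theorems remain true if safety is required only for regular models, so the corner in (6) is inessential. To see this, let $\chi$ be smooth, with values in $[\iota,1]$, equal to $1$ above $c$ and to $\iota$ below $c-\iota$. Keep $A,B$ above $c$, and replace their derivatives by $\chi A'$ and $\chi B'+(1-\chi)\beta$. For small $\iota$ this is a regular model between $\Phi$ and $\Phi^c$, and the proof of Lemma 4.1 applies to it. It tends to $\Phi^c$ locally uniformly as $\iota\to0$. Then (9) follows in the limit because its prices do not depend on $\iota$. Also (11) follows from Fatou's lemma, because $S_c$ is defined by a strict inequality.

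### 4.4 Comparison with a known type of model

The slow rates come from not knowing the type of the model. If the type is known to be UE, the standard certified step of (Wang et al., 2022) is much faster, even though the VOT distribution is unknown.

**Proposition 4.4.** *Require safety only for the models in $\mathcal M$ with $B\equiv0$. For $\sigma=0$, there is a $(0,0)$-safe scheme with $\zeta_n=O(e^{-\kappa n})$ on every regular model of this type. For $\sigma>0$ and $\delta\in(0,1)$, there is a $(0,\delta)$-safe scheme with $\zeta_n\le n^{-1/2+o(1)}$ on every such model, with probability at least $1-\delta$.*

*Proof.* The price $u=aw$ gives $\zeta=A^{-1}(a)$ for every $w$, and (4a) gives $a-A(0)\ge\beta\zeta/w_0$. Start from $a_1=\bar a$. In stage $j$, hold $a_j$, obtain an estimate $h_j\in[\zeta-2\rho_j,\zeta]$, and set $a_{j+1}=a_j-\beta\max\{h_j,0\}/w_0$. Then $a_j\ge A(0)$ for all $j$. On a regular model,
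$$a_{j+1}-A(0)\le(1-\kappa)(a_j-A(0))+M\rho_j.$$
For $\sigma=0$, use stages of $m$ steps and $\rho_j=0$.

For $\sigma>0$, average $\lceil e^{\sqrt j}\rceil$ readings and subtract $\rho_j=\sigma e^{-\sqrt j/2}\sqrt{2\ln(4j^2/\delta)}$. All estimates are valid with probability at least $1-\delta$. Since $\rho_{j+1}/\rho_j\to1$, we get $a_j-A(0)=O(\rho_j)$. Stage $j$ occurs at $n=e^{(1+o(1))\sqrt j}$, which gives the rate. ■

## 5 Two feedback schemes and convergence of the closed-loop system

### 5.1 Exact readings

The first scheme stores a price and a slope, and updates them once per delay. Write $U_j,W_j,Z_j$ for $u,w,\zeta$ at step $jm$, and let $H_j=W_{j+1}-W_j$. Let $g_j=j^{-1/4}$ if $j$ is a positive perfect square, and $g_j=1$ otherwise. Starting from $U_0=\bar aw_0+\bar b$ and $s_{-1}=s_0=\bar a$, set
$$U_{j+1}=U_j+s_jH_j-g_j\beta Z_j,\qquad s_{j+1}=\begin{cases}s_j-g_j\beta Z_j/H_j,&Z_{j+1}\ge Z_j,\\ s_j,&Z_{j+1}<Z_j.\end{cases}\tag{13}$$
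For $jm<k<(j+1)m$, post $u_k=U_j+s_{j-1}(w_k-W_j)$. Every quantity is available when it is needed.

We call $j$ a *success* if $Z_{j+1}\ge Z_j$. A success certifies a smaller slope, and the occasional small cuts at square indices are there to produce successes.

For any level $z$, the gap $G_j(z)=U_j-\Phi(z,W_j)$ has the sign of $Z_j-z$, and
$$G_{j+1}(z)=G_j(z)+(s_j-A(z))H_j-g_j\beta Z_j.\tag{14}$$
Taking $z=Z_j$ shows that $j$ is a success exactly when $(s_j-A(Z_j))H_j\ge g_j\beta Z_j$.

**Theorem 5.1.** *Let $\sigma=0$. Scheme (13) is $(0,0)$-safe, and $\zeta_n\to0$ for every model in $\mathcal M$ and every admissible disturbance. For every regular model, the nominal run has $\zeta_n=\Theta(n^{-\theta})$.*

*Proof.* *Safety.* We show by induction that $Z_j\ge0$ and $s_j\ge A(0)$. By (4a), $G_j(0)\ge\beta Z_j$, so (14) gives $G_{j+1}(0)\ge0$. After a success, $s_{j+1}\ge A(Z_j)\ge A(0)$. The intermediate prices are then at least the ideal price too.

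By (2), $H_j\in[H_-,H_+]$ for some positive constants $H_\pm$. By (4a),
$$\zeta_k\le Z_j+(s_{j-1}-A(0))H_+/\beta,\qquad jm\le k<(j+1)m.\tag{15}$$

*The slopes converge to $A(0)$.* Suppose that $s_j\downarrow s>A(0)$. Choose $z>0$ with $(s-A(z))H_-\ge\beta z$. If $Z_j\le z$, then $j$ is a success and $Z_{j+1}>0$. If $Z_j\ge z$, then $G_j(z)\ge\beta(Z_j-z)$, and (14) gives $Z_{j+1}\ge z$. Hence $Z_j\ge z'\equiv\min\{z,Z_1\}>0$ for all $j\ge1$.

Summing (13) gives $U_j\le sW_j-\beta z'j+o(j)$. Since $A(Z_j)W_j\le U_j+\bar b$, we get $A(Z_j)\le s-\kappa$ for large $j$. So every large square $j=i^2$ is a success, and it lowers the slope by at least $\beta z'i^{-1/2}/H_+$. These amounts have an infinite sum, a contradiction.

*Convergence.* Fix $z>0$. By (14), the increments of $G_j(z)$ are at most $o(1)$. They are at most $-\beta z+o(1)$ when $G_j(z)\ge0$ and $j$ is not a square. Large squares are never consecutive, so $\limsup G_j(z)\le0$. By (4a), $\limsup Z_j\le z$. Thus $Z_j\to0$, and (15) gives $\zeta_n\to0$.

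*Rate.* Theorem 4.2 gives the lower bound, and in particular $Z_j>0$. Put $x_j=(s_j-A(Z_j))/Z_j$. Since $s_j\ge A(0)$, we have $x_j\ge-M$. By (14) and the mean value theorem,
$$\frac{Z_{j+1}}{Z_j}=1+\frac{x_jH_j-g_j\beta}{\Gamma_j},\tag{16}$$
where $\Gamma_j\sim\beta j/\theta$ is the value of $\Phi_\zeta(\cdot,W_{j+1})$ at a point between $Z_j$ and $Z_{j+1}$. There are two cases.

- If $x_j\ge g_j\beta/H_j$, then $j$ is a success. Since $s_{j+1}-A(Z_{j+1})\le s_{j+1}-A(Z_j)$ and $Z_{j+1}\ge Z_j$, we have $x_{j+1}\le x_j-g_j\beta/H_j$.
- Otherwise $|x_j|\le M$. Then (16) gives $Z_{j+1}/Z_j=1+O(1/j)$, and so $x_{j+1}\le x_j+M/j$.

Consequently, for suitable $M,\kappa$ and all large $i$, we always have $x_{(i+1)^2}\le x_{i^2}+M/i$. If $x_{i^2}\ge Mi^{-1/2}$, we have $x_{(i+1)^2}\le x_{i^2}-\kappa i^{-1/2}$. Since $\sum i^{-1/2}$ diverges, $x_{i^2}<Mi^{-1/2}$ for some large $i$. Induction then gives $x_{i^2}\le2Mi^{-1/2}$ from there on. Hence $x_j\le Mj^{-1/4}$ for large $j$.

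Now (16) gives $\ln(Z_{j+1}/Z_j)\le-\beta/\Gamma_j+\eta_j$ with $\sum\eta_j<\infty$, because the reciprocals of the squares are summable. This first yields $Z_j=O(j^{-\theta/2})$. Since $s_j-A(0)\le MZ_j$, (15) gives $\zeta_k=O(k^{-\theta/2})$. By (2), it follows that $\beta/\Gamma_j=\theta/j+O(j^{-1-\kappa})$. Summing again yields $Z_j=O(j^{-\theta})$, and (15) completes the proof. ■

Theorems 4.2 and 5.1 together show that a queue-free scheme with finite total unused capacity on a given regular model exists exactly when $\tau<\tau_*$.

### 5.2 Noisy readings

The second scheme posts $u=aw-\bar b$, with a nonincreasing slope $a$ that starts at $\bar a+2\bar b/w_0$. For $z\ge0$, the quantity
$$F_z=\frac{u-\Phi(z,w)}{w}=a-A(z)-\frac{B(z)+\bar b}{w}\tag{17}$$
has the sign of $\zeta-z$ and is nondecreasing in $w$. So, at a fixed slope, a nonnegative residual capacity never decreases.

Confidence bounds that hold simultaneously for all steps would lose a factor $\ln n$ in speed. We instead spend the risk $\delta$ only when the price is actually close to the ideal price. The tests use triangular weights, which are familiar from the estimation of Lipschitz functions (Korostelev, 1993).

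Fix an integer $K\ge20$, and put
$$\nu_l=K-2-l\quad(0\le l\le K-3),\qquad V=\sum_l\nu_l^2,\qquad \rho_j=\sigma\sqrt{2\ln(8j^2/\delta)/j}.$$
Note that $V\le K^3/3$ and $V\sim K^3/3$ as $K\to\infty$. The scheme keeps a counter $r$, initially $1$. Epoch $j=1,2,\dots$ consists of a calibration of $j+m$ steps and a sweep period of $j^2$ steps.

1. *Calibration.* Hold the slope. Let $h=h_j$ be the mean of the first $j$ readings minus $2\rho_j$. If the previous epoch had a sweep and $h_j\le(1-1/K)h_{j-1}$, increase $r$ by one.

2. *Sweep.* If $j<j_1$, with $j_1$ fixed below, or if $h\notin[j^{1/4}\rho_j,\zeta_+]$, hold the slope. Otherwise let $a$ and $W$ be the current slope and queueing time difference, and set
$$\ell=\ln\frac{12r^2}{\delta},\qquad \ell'=\frac{K^3}{6V}\big(\sqrt{2\ell}+2\sqrt{\ln K}\big)^2\ge\ell,\qquad L=\Big\lceil\frac{6\sigma^2\ell'}{Kh^2}\Big\rceil.$$
Descend the *rungs* $a-i\beta h/(KW)$, $i=0,1,\dots$. Stay $L+m$ steps at rung $i$, and let $Y_i$ be the mean of its first $L$ readings. Move on if $i<K$, or if the following *main test* is passed:
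$$\sum_l\nu_l(Y_{i-l}-h)\ge-2\sigma\sqrt{V\ln K/L}.\tag{18}$$

3. *Retests.* If the main test fails, stay at the rung and run retests $t=1,2,\dots$ until one is passed, and then move on. Retest $t$ takes $3\cdot2^tKL$ fresh readings and waits $m$ steps. It is passed if their mean is at least $3h/4$.

When the sweep period ends, the current rung is kept.

While no queue has formed, $w$ is of order $j^3$ in epoch $j$. It grows by a factor $1+O(1/j)$ by the end of the next calibration. Every sweep has $\sigma j^{-1/4}\le h\le\zeta_+$. We can therefore fix $j_1$, from the known constants alone, so that
$$(\beta h+2\bar b)(w/W-1)\le\beta h/K\tag{19}$$
throughout every sweep and the calibration after it.

Call calibration $j$ *accurate* if the mean of its $j$ measurement errors is at most $\rho_j$ in absolute value. Let $\zeta^{(j)}$ be the residual capacity at the start of epoch $j$, and $z^{(j)}$ its value at the start of the sweep period. If no queue has formed, accuracy gives
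$$\zeta^{(j)}-3\rho_j\le h_j\le z^{(j)}-\rho_j.\tag{20}$$

The *critical rung* $i^*$ of a sweep is the last rung that gives $\zeta\ge0$ at $w=W$. By (20) and (4a), $i^*\ge K$. A *mishap* is an inaccurate calibration or a test passed at a critical rung. Let $\mathcal G$ be the event that no mishap ever occurs. By (17), no queue forms before the first mishap.

**Lemma 5.2.** *For every model in $\mathcal M$ and every admissible disturbance, $\mathbb P(\mathcal G)\ge1-\delta$.*

*Proof.* Calibration $j$ is inaccurate with probability at most $\delta/(4j^2)$.

Consider a sweep begun before any mishap, and let $0\le l\le K-3$. At rung $i^*-l$ and $w=W$, the price exceeds the ideal price by less than $(l+1)\beta h/K$. By (17) and (19), this excess grows by at most $\beta h/K$ until the end of the next calibration. Over that period, (4a) gives
$$\zeta\le(l+2)h/K=h-\nu_lh/K\quad\text{at rung }i^*-l.\tag{21}$$

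Call the sweep *exposed* if it reaches rung $i^*-K+3$, and condition on the history at that moment. All readings used by the tests at $i^*$ still lie in the future.

By (21), the left side of (18) at $i^*$ is at most $-hV/K$ plus a centered normal variable of variance $\sigma^2V/L$. The choice of $L$ gives $h\sqrt{VL}/(K\sigma)\ge\sqrt{2\ell}+2\sqrt{\ln K}$. So this test is passed with probability at most $e^{-\ell}$. At rung $i^*$ we also have $\zeta\le h/2$, so retest $t$ is passed with probability at most
$$\exp\big(-3\cdot2^tKLh^2/(32\sigma^2)\big)\le e^{-t\ell}.\tag{22}$$
Thus an exposed sweep causes a mishap with conditional probability at most $3e^{-\ell}=\delta/(4r^2)$.

If it causes none, it ends at a rung where $\zeta\le(1-1/K)h$ throughout the next calibration, by (21). If that calibration is accurate, $r$ increases. So, up to the first mishap, there is at most one exposed sweep for each value of $r$. The probability of a mishap is therefore at most $\sum_j\delta/(4j^2)+\sum_r\delta/(4r^2)<\delta$. ■

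**Lemma 5.3.** *For every model in $\mathcal M$ and every admissible disturbance, $\zeta_n\to0$ almost surely on $\mathcal G$.*

*Proof.* For fixed $z\in[0,\zeta_+)$, the growth of $w$ raises $F_z$ by $O(j^{-4})$ during epoch $j$. By (4a), if $\zeta\le z$ at some step of the epoch, then $\zeta\le z+O(1/j)$ until the next epoch starts. Applying this to a finite grid of levels shows that $\zeta$ can rise by only $o(1)$ within an epoch.

Fix $z\in(0,\zeta_+)$. If $j$ is large and $\zeta^{(j)}\ge z/2$, then a sweep is run, by (20). Since $r\le j$, it has $L=O(\ln j)$, so it descends at least one rung. This lowers the slope by at least $\kappa j^{-3}$, and $F_z$ decreases over the epoch. Together with the previous paragraph, this shows that $\zeta^{(j)}\le z$ implies $\zeta^{(j+1)}\le z$ for large $j$. As $z$ is arbitrary, $\zeta^{(j)}$ converges.

Suppose that its limit is $z>0$. Since rises are $o(1)$, we have $\zeta_n\to z$ and $h_j\to z$. Hence $\zeta\ge7h/8$ throughout all late sweeps.

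By the Borel–Cantelli lemma, almost surely for large $j$, any $N$ consecutive errors in epoch $j$ have a mean of absolute value at most $\sigma\sqrt{12\ln j/N}$. So every retest with at least $M\ln j$ readings is passed, and every rung takes $O(\ln j)$ steps. The slope then falls by at least $\kappa/(j\ln j)$ in epoch $j$. This sum diverges, which contradicts $a\ge A(0)$. Thus $\zeta^{(j)}\to0$, and so $\zeta_n\to0$. ■

**Theorem 5.4.** *Let $\sigma>0$ and $\gamma>0$. There is $K$ such that, for every $\delta\in(0,1)$, the above scheme is $(0,\delta)$-safe. For every model in $\mathcal M$ and every admissible disturbance, with probability at least $1-\delta$, no queue forms and $\zeta_n\to0$. For every regular model, the nominal run almost surely on $\mathcal G$ also satisfies*
$$\limsup_{n\to\infty}\zeta_n^2\ln n\le(1+\gamma)\frac{3\sigma^2\Delta}{\tau_*}\Big(\ln\frac1\delta+M_1\Big),\tag{23}$$
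*where $M_1$ depends on $\gamma$, the model and the system, but not on $\delta$.*

*Proof.* By Lemmas 5.2 and 5.3, only (23) remains.

*The counter stops.* Let $\alpha_0=\inf A'$. A sweep lowers the slope by at most $j^2\beta\zeta_+/(KW)=O(1/j)$. Since $\rho_j\ge\sigma j^{-1/2}$, this is less than $\alpha_0\rho_j$ for all $j\ge j_0$, where $j_0>(3K)^4$ does not depend on $\delta$.

Consider a sweep with $j\ge j_0$ begun before any mishap. By (20), $F_h\ge\alpha_0\rho_j$ at its start. Hence $\zeta\ge h$ throughout the sweep and the next calibration. On $\mathcal G$, it follows that
$$h_{j+1}\ge h_j-3\rho_j\ge(1-3j^{-1/4})h_j>(1-1/K)h_j.$$
Thus $r\le j_0$ forever, and $\ell'\le\ell^*$, where $\ell^*$ is the value of $\ell'$ at $r=j_0$.

*Retests take little time.* For such a sweep, let $f_j$ be the fraction of its period spent in retests. Put $f_j=0$ in all other epochs. We may draw the errors in advance, independently for each rung and each test.

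Since $\zeta\ge h$, a main test fails only if its standardized error is below $-2\sqrt{\ln K}$. This has probability at most $K^{-2}$. A retest fails with probability at most $e^{-\ell}\le1/12$, by the estimate in (22). The expected duration of the retests at one rung is therefore at most
$$\sum_{t\ge1}(3\cdot2^tKL+m)12^{1-t}\le8K(L+m).$$
At most $j^2/(L+m)$ main tests are completed. Hence the conditional mean of $f_j$, given the history before the sweep, is at most $8/K$. By the $L^2$ martingale convergence theorem, almost surely
$$\sum_{j=i}^{i'}\frac{f_j}{j}\le\frac8K\sum_{j=i}^{i'}\frac1j+O(1)\tag{24}$$
uniformly in $i\le i'$.

*Speed.* Work on $\mathcal G$, and let $x_j=(a-A(0))/\alpha$ at the start of epoch $j$. By (17) and Lemma 5.3, $x_j\to0$, and $\zeta\le(1+o(1))x_j$ throughout epoch $j$.

Suppose that $j$ is large and $x_j\ge1/\ln j$. Then $h_j\sim x_j$ and a sweep is run. We have $L\to\infty$, $L=O(\ln^2j)$, and $W\sim\omega\Delta j^3/3$. The sweep descends at least $(1-f_j)j^2/(L+m)-1$ rungs, so
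$$x_j-x_{j+1}\ge(1-f_j-o(1))\frac{\tau_*x_j^3}{2\sigma^2\Delta\ell^*j}.$$
By convexity,
$$x_{j+1}^{-2}-x_j^{-2}\ge(1-f_j-o(1))\frac{\tau_*}{\sigma^2\Delta\ell^*j}.$$
If instead $x_j<1/\ln j$, then already $x_{j+1}^{-2}\ge\ln^2j$.

Sum the increments from the last index of the second kind, or from a fixed large index if there is no later one. Using (24), we obtain
$$x_j^{-2}\ge\Big(1-\frac8K-o(1)\Big)\frac{\tau_*\ln j}{\sigma^2\Delta\ell^*}.$$
In epoch $j$ we have $\ln n\sim3\ln j$. Hence $\limsup\zeta_n^2\ln n\le3\sigma^2\Delta\ell^*/((1-8/K)\tau_*)$. Finally,
$$\ell^*\le\frac{K^3}{3V}\Big[\Big(1+\frac1K\Big)\ln\frac{12j_0^2}{\delta}+2(K+1)\ln K\Big].$$
Taking $K$ large gives (23). ■

For each regular model, (12) and (23) match as $\delta\to0$ and then $\gamma\to0$. The delay $\tau$ does not appear in either bound.

## 6 Numerical examples

We evaluate the constants for the corridor in (Jin et al., 2024); no simulation is involved. There $C_1=C_2=30$, $q_1=10$ and $q_2=60$ veh/min, so $\omega=1/3$.

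Suppose the operator wants to cover logit models with scale parameter up to $1$ per dollar. These have $\Phi_\zeta\ge4/q_2$, so we take $\beta=1/15$. Let the actual drivers follow the UE model with exponential VOTs of mean $0.5$ dollars per minute. Then
$$A(\zeta)=0.5\ln\frac{60}{20-\zeta},\qquad \alpha=\frac1{40}.$$
With $\bar a=\bar b=1$ and $w_0\ge8$ min, this model is regular, and $\tau_*=8$ min. Covering scale parameters up to $4$ gives $\beta=1/60$ and $\tau_*=2$ min. The optimal exponents $\theta$ are as follows.

| Delay $\tau$ | 1 min | 3 min | 6 min | 12 min |
|---|---|---|---|---|
| Scale parameter up to 1 | 8 | 8/3 | 4/3 | 2/3 |
| Scale parameter up to 4 | 2 | 2/3 | 1/3 | 1/6 |

The total unused capacity is necessarily infinite in the entries with $\theta\le1$. For comparison, updating intervals of 3 and 6 minutes have been used on I-15 near San Diego (Wang et al., 2024).

With noise, $\sigma^2\Delta$ is the variance of the counting error per unit time. Take it to be $1$ veh$^2$/min, with $\delta=0.01$ and $\tau_*=8$ min. The threshold in (12), as $\gamma\to0$, is then about $1.3/\sqrt{\ln n}$ veh/min. At this rate, halving the residual capacity requires raising $n$ to the fourth power. These figures describe long congested periods and are not predictions for a single peak.

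## 7 Conclusion

We determined the cost of making a HOT lane pricing scheme both queue-free and independent of the lane-choice model, for constant demands and the class $\mathcal M$. In Section 3 we spliced a regular model with a group of drivers who share one VOT. In Section 4 we showed that guarding against such groups limits every safe scheme, even when they are absent. The limit is $n^{-\tau_*/\tau}$ with exact readings and $(\ln n)^{-1/2}$ with Gaussian errors. In Section 5 we attained both rates with schemes that converge for every model in the class.

The following questions remain open.

- Our lower bounds allow a small queue limit $Q$, but the matching schemes are for $Q=0$. We do not know whether the bound $\Omega(Q^{1-1/\theta})$ is attained.
- The constant for noisy readings is identified only as $\delta\to0$. Its value at a fixed risk is not determined here.
- The noise in this study lies in the measurements. With random arrivals, queues cannot be excluded altogether, and a different safety requirement is needed.
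- Time-dependent demands and corridors with several bottlenecks are not covered.
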